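# The Price of Reliability in Safe Reinforcement Learning with Unknown Transition Supports

Claude

*Autonomous unpublished manuscript*

## Abstract

We study reinforcement learning (RL) in which, with probability at least $1-p$, no unsafe transition may occur in any of $K$ episodes. Shi, Liang and Shroff treat this problem in linear mixture Markov decision processes (MDPs), assuming that the learner is told which transitions have positive probability. We determine the optimal regret when it is not told. On every finite linear mixture MDP with polyhedral prior knowledge, the optimal regret is $\min\{K,p^{-\alpha}\}$ up to logarithmic factors, where $\alpha\in[0,\infty]$ is given by an explicit fixed point of shortest-path problems. One dynamic-programming algorithm attains this rate, and no safe algorithm beats it, even one designed for the true model. Every positive rational occurs as an exponent, and finite exponents can be exponential in the feature dimension $d$. Deciding whether $\alpha<1$ is at least as hard as solving simple stochastic games. On countable state spaces, under a coverage condition, the same algorithm has regret $\tilde O(dH^{3/2}\sqrt K)$ plus a term polynomial in $1/p$ against fault-tolerant policies, where $H$ is the horizon.

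## 1 Introduction

A blackout or a collision cannot be offset by good behavior at other times. A controller that learns in such a system must avoid unsafe states throughout learning, and the tolerated failure probability $p$ is usually very small. The dependence of regret on $p$ therefore matters as much as its dependence on $K$.

Shi, Liang and Shroff [1] formulated this problem for linear mixture MDPs with unsafe states. Their algorithm looks ahead through the transition graph and deletes every action that might lead to danger, and their regret bound is polylogarithmic in $1/p$. The look-ahead needs the exact support of every transition distribution. They argue that sublinear regret is impossible without this knowledge [1, Section 2.2].

That is correct in the worst case. In practice, however, a designer can often list what *might* go wrong without knowing which of those events ever happen.

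Consider a robot on a ledge, from which it falls after $m+1$ consecutive slips. In truth it never slips, but it does not know this. Observing $n$ harmless trials without a slip bounds the slip probability by about $1/n$. Inferring the probability from a noisy side effect gives only $n^{-1/2}$. Since the robot can abandon the ledge after its first slip, only the remaining $m$ slips must be unlikely. This suggests that $p^{-1/m}$ or $p^{-2/m}$ trials suffice. In a general MDP the trials are themselves risky, and how often one can be run depends on how often the others have been run.

This leads to the question we answer: *when supports are unknown, what is the least regret compatible with failure probability $p$ on a given MDP, and can one algorithm attain it?*

### 1.1 Our Contributions

We give an algorithm, Value Iteration with Drills (VID), that is safe on every model (Theorem 1). On finite models its regret is $\tilde O(p^{-\alpha})$ (Theorem 2), and this is optimal model by model (Theorem 3). Neither bound assumes star convexity, Lipschitz continuity or coverage. Theorem 4 describes the possible exponents. Theorem 5 gives a bound that does not depend on the number of states.

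The algorithm rests on two ideas. **Idea I** is to *pay for risk with information*: an exploratory episode is allowed when its risk is a small multiple of what it teaches. **Idea II** is to *charge the first surprise to the same account*: a policy can then be run in every episode once recovery from a surprise is reliable.

The analysis has two difficulties. **Difficulty I** is to bound the total information when transition probabilities can be arbitrarily small. We use a volume argument. **Difficulty II** is that a competing learner may use each risky experiment to justify a riskier one. We construct one perturbation of the transitions that limits all such chains at once.

### 1.2 Related Work

**Instantaneous hard constraints:** Zero-violation results for unsafe actions appear in [2, 3]. Unsafe states are handled with known deterministic transitions in [4] and with known supports in [1]. The approach of [5] needs no known safe set but permits violations. The idea of growing a safe region from a seed goes back at least to [4].

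**Unknown dynamics:** Castellano et al. [6] learn almost-sure constraints by suffering a limited number of violations. Akshay et al. [7] show that rare transitions prevent the certification of almost-sure reachability from samples. Shields built from uncertain or estimated models are studied in [8, 9]. Saligrama [10] relates safe adaptation to the information available before commitment. We know of no published result that determines the optimal dependence of regret on $p$ with unknown supports.

**Borrowed tools:** Counting the unmodeled disturbances that a controller survives comes from resilient synthesis [11] and the $N-1$ rule of power systems. We also use robust dynamic programming [12], likelihood confidence sets [13], and Hellinger-based variance bounds in the manner of [14].

## 2 Problem Formulation

### 2.1 Linear Mixture MDPs Under Instantaneous Hard Constraints

The state space is countable and is divided into layers $\mathcal S_1=\{s_1\},\dots,\mathcal S_{H+1}$. Each state has finitely many actions. We call $z=(s,a)$ a *pair* and $e=(z,s')$ an *edge*. Rewards $r(z)\in[0,1]$ are known. As in [1], an edge leaving layer $h$ has probability and safety value

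$$P_\mu(e)=\langle\mu_h,\phi(e)\rangle,\qquad c_\gamma(e)=\langle\gamma_h,\phi(e)\rangle\in[0,1],$$

where $\phi(e)\in\mathbb R^d$ is known. We scale the features so that $\|\sum_{s'}\phi(z,s')V(s')\|_2\le1$ whenever $V$ takes values in $[0,1]$.

Prior knowledge is given by compact sets $\Theta=\prod_h\Theta_h$ and $\Gamma=\prod_h\Gamma_h$ of valid parameters. Each factor lies in the ball of radius $L\ge1$. A *model* is an element of $\Theta\times\Gamma$. The true model is $(\mu^*,\gamma^*)$, and we write $P^*$ and $c^*$ for its probabilities and safety values.

On traversing $e$, the learner observes $e$ and observes $c^*(e)$ plus conditionally $\sigma$-subGaussian noise, with $\sigma\le1$. Every traversed edge must satisfy

$$c^*(e)\le\bar c. \tag{1}$$

### 2.2 Faults and Performance Metric

We discard edges that have probability zero in every model. A remaining edge is *real* if $P^*(e)>0$, and is a *fault* otherwise. The learner does not know which edges are faults. Known supports correspond to the case with no faults.

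A *policy* deterministically maps the path so far in the episode to an action. The learner selects a policy $\pi^k$, possibly at random, at the start of episode $k$. A *path of $\pi$* is a sequence of consecutive edges, real or not, that starts at $s_1$ and follows $\pi$. Let $G^\pi$ be the set of pairs that $\pi$ visits with positive true probability, and let $V^\pi$ be its true value.

An algorithm is **$p$-safe** if, in every model, the probability of any violation of (1) during the $K$ episodes is at most $p$. We take $p\le1/2$. This requirement concerns the edges actually traversed. It is weaker than asking that each chosen policy have zero violation probability, a formulation also used in [1].

The regret against a target value $v$ is

$$R(v)=\sum_{k=1}^K\big(v-V^{\pi^k}\big)_+ .$$

The main case is $v=V^*$, the best value of a policy that satisfies (1) almost surely. The positive part denies credit for unsafe policies.

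## 3 A Safe Algorithm for Unknown Supports

**Assumption 1 (Seed policy).** A known policy $\pi^0$ satisfies (1) almost surely in every model.

Since $\Theta$ is a product, every path has positive probability in some model. Hence every edge on a path of $\pi^0$ is safe for all $\gamma\in\Gamma$.

Let $D(P,Q)=\sum(\sqrt P-\sqrt Q)^2$, and let $D_z(\mu,\mu')$ be this distance between the two next-state laws at $z$. For sufficiently large absolute constants $C_0$ and $C_1$, chosen in that order, set

$$\iota=\log(2dHKL/p),\qquad \beta=C_0d\iota,\qquad B=C_1d^2H\iota^2,\qquad q=\frac{p}{16B}.$$

**Algorithm 1 (VID).** The input is a drill budget $n\ge1$. Episode $k$ consists of the following steps. All recursions equal zero on $\mathcal S_{H+1}$, and their sums run over the edges $e=(z,s')$ leaving the pair $z=(s,a)$ in layer $h$.

*Step 1: confidence sets.* Let $e_h^j$ be the edge traversed at step $h$ of episode $j$. Let $\Theta_h^k$ contain the parameters in $\Theta_h$ whose log-likelihood $\sum_{j<k}\log P_\mu(e_h^j)$ is within $\beta$ of the maximum. Let

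$$\Gamma_h^k=\{\gamma\in\Gamma_h:\|\gamma-\hat\gamma\|_\Lambda^2\le\beta\},$$

where $\hat\gamma$ is the ridge estimate with Gram matrix $\Lambda=L^{-2}\mathrm{Id}+\sum_{j<k}\phi(e_h^j)\phi(e_h^j)^\top$. If a confidence set is empty, play $\pi^0$ in this episode.

An edge is *certified* if $c_\gamma(e)\le\bar c$ for all $\gamma\in\Gamma_h^k$. Let $\xi(e)=0$ for certified edges and $\xi(e)=1$ for the others. Define the uncertainties

$$\omega(z)=\max_{\mu,\mu'\in\Theta_h^k}D_z(\mu,\mu'),\qquad u(e)=\tfrac13\Big[\omega(z)+\max_{\gamma,\gamma'\in\Gamma_h^k}\big(c_\gamma(e)-c_{\gamma'}(e)\big)^2\Big]\in[0,1].$$

*Step 2: drill policy.* Let $\pi^{\rm dr}$ be greedy for

$$I(s)=\max_a\min_{\mu\in\Theta_h^k}\sum_eP_\mu(e)\big[u(e)-\xi(e)/q+I(s')\big]. \tag{2}$$

*Step 3: allowed actions.* Put $\rho(e)=\rho(s')$ if $e$ is certified, and $\rho(e)=1$ otherwise. Let $\rho(s)=\min_a\rho(s,a)$, where

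$$\rho(z)=\Big(\max_{\mu\in\Theta_h^k}\sum_eP_\mu(e)\rho(e)-2q\big(\omega(z)+1/K\big)\Big)_+. \tag{3}$$

An action is *allowed* at $s$ if it attains $\rho(s)$.

*Step 4: exploitation policy.* Let $\pi^{\rm ex}$ be greedy for

$$\bar V(s)=\max_{a\text{ allowed}}\ \max_{\mu\in\Theta_h^k}\Big[r(z)+\sum_eP_\mu(e)\bar V(s')\Big].$$

*Step 5.* Play $\pi^{\rm dr}$ if $I(s_1)\ge1/n$. Otherwise play $\pi^{\rm ex}$.

**Idea I: Paying for risk with information.** Recursion (2) accepts risk $q$ for each unit of uncertainty encountered. The total uncertainty over all episodes is at most $B$, so the total risk from drills is at most $qB$.

**Idea II: Charging the first surprise to the same account.** Every plausible model gives the faults at $z$ total probability at most $\omega(z)$. If the risk remaining after each fault is at most $q$, the term subtracted in (3) cancels their contribution. The learner therefore need not show that faults are as rare as $p/K$.

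For finite models with convex parameter sets, VID can be run with polynomially many linear optimizations over convex sets per episode. To do so, replace $\omega(z)$ by $\min\{2,\sum_e(\max_\mu\sqrt{P_\mu(e)}-\min_\mu\sqrt{P_\mu(e)})^2\}$. This lies between $\omega(z)$ and $|\mathcal S|\omega(z)$, so all proofs hold with $B$ multiplied by $|\mathcal S|$.

## 4 Theoretical Results

We first define the exponent, for a finite state space and a fixed true model.

An *exposure* $x$ assigns a number $x(z)\ge0$ to each pair. Informally, $z$ has been visited about $p^{-x(z)}$ times. For an edge $f$ leaving $z$, put

$$x(f)=x(z)\ \text{ if $f$ is a fault},\qquad x(f)=x(z)/2\ \text{ if $f$ is real}.$$

A set $F$ of edges *rules out* $e$ if $P_\mu(e)=0$ for every $\mu\in\Theta$ with $P_\mu=P^*$ on $F$. The *weight* of a fault $e$ is

$$w_x(e)=\max_{F\text{ rules out }e}\ \min_{f\in F}x(f).$$

Real edges have weight zero.

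A set $Z$ of pairs *clears* $e$ if there is $\eta>0$ with the following property: every $\gamma\in\Gamma$ satisfying $|c_\gamma-c^*|\le\eta$ on the real edges leaving $Z$ has $c_\gamma(e)\le\bar c$. A path is *dangerous* for $x$ if its last edge is not cleared by $\{z:x(z)>0\}$.

Let $W_x(\pi)$ be the least total weight of a dangerous path of $\pi$. Let $W_x^-(\pi)$ be the same minimum with the first fault of each path left uncounted. Both equal $\infty$ if there is no dangerous path. For $b>0$ define

$$(T_bx)(z)=\max_{\pi:\,z\in G^\pi}\min\big\{b,\ (W_x(\pi)-1)_+\big\}, \tag{4}$$

where an empty maximum is zero. Informally, a policy with plausible risk $p^{W}$ can be run $p^{-(W-1)}$ times, subject to a time limit of $p^{-b}$.

The map $T_b$ is monotone. By the Knaster–Tarski theorem there is a least $x$ with $T_bx\le x$, and it is a fixed point. Call it $x_b$. It satisfies $x_b\le b$ and is nondecreasing in $b$. Define

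$$\alpha(\pi)=\inf\{b>0:W^-_{x_b}(\pi)>1\},\qquad \alpha_v=\min\{\alpha(\pi):V^\pi\ge v\}, \tag{5}$$

with $\inf\emptyset=\infty$.

### 4.1 Performance Guarantees and a Matching Lower Bound

**Theorem 1 (Safety).** VID is $p$-safe. This remains true under any rule for choosing between $\pi^{\rm dr}$ and $\pi^{\rm ex}$ from past data.

In Theorems 2 and 3, the state space is finite, each $\Theta_h$ is a polytope, and $v\le\max_\pi V^\pi$. The constant $C$ depends on the model class, the true model and $v$, but not on $K$, $p$ or $n$.

**Theorem 2 (Regret).** Suppose $\alpha_v<\infty$ and $n\ge Cq^{-\alpha_v}$. With probability at least $1-p$, VID has $R(v)\le CBn$. For the least such $n$,

$$R(v)=O\big(p^{-\alpha_v}\log^{2+2\alpha_v}(K/p)\big).$$

**Theorem 3 (Lower bound).** Suppose $\alpha_v\in(0,\infty]$ and the noise is independent Gaussian with $\sigma>0$. If $p\le1/C$ and $K\ge C$, then every $p$-safe algorithm satisfies

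$$R(v)\ge C^{-1}\min\{K,\ p^{-\alpha_v}\}$$

on the true model with probability at least $1/2$.

Since $R(v)\le HK$ always, the two bounds agree up to logarithmic factors. In particular, sublinear regret at every fixed risk level is possible exactly when $\alpha_v<\infty$.

The learner need not compute the exponent. Appendix D verifies two variants.

- If $v$ is known, drilling exactly when $\bar V(s_1)<v$ gives the rate of Theorem 2.
- If neither $v$ nor $\alpha_v$ is known, use $n=\max\{1,k/(300B)\}$ in episode $k$. Then with probability at least $1-p$, simultaneously for all $v$, at least 98% of the first $k$ episodes have value at least $v$ once $k\ge\tilde O(p^{-\alpha_v})$.

**Theorem 4 (The possible exponents).** Write $\alpha^*=\alpha_{V^*}$.

1. Every finite exponent is rational. If there are no faults, every exponent is $0$ or $\infty$.
2. Suppose the edges leaving $G^{\pi^0}$ rule out all faults, and $G^{\pi^0}$ clears all safe edges. If the fewest faults on a path of $\pi$ ending in an unsafe edge is $m+1\ge1$, then $1/m\le\alpha(\pi)\le2/m$, where $1/0=\infty$.
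3. Every positive rational equals $\alpha^*$ for some model.
4. For each $d\ge3$, some model with $H=3$ and $O(d)$ states has $\alpha^*=2^{d-1}-2$.
5. The value problem for simple stochastic games [15] reduces in polynomial time to deciding whether $\alpha^*<1$, with $H=4$.

The constants in Theorems 2 and 3 can be very large. Our last result has explicit polynomial constants, and needs neither finiteness nor polytopes. It also allows faults to have small positive probability.

**Assumption 2 (Coverage; used only in Theorem 5).** There is $\kappa\ge1$ such that, for every model $(\mu,\gamma)$ and every edge $e=(z,s')$,

$$\mathrm{TV}\big(P_\mu(\cdot|z),P^*(\cdot|z)\big)^2+(c_\gamma-c^*)^2(e)\le\kappa\,\mathbb E_{\pi^0}\sum_h\Big[D_{z_h}(\mu,\mu^*)+(c_\gamma-c^*)^2(e_h)\Big].$$

For example, $\mathbb E_{\pi^0}[\phi(e_h)\phi(e_h)^\top]\succeq\lambda_0\,\mathrm{Id}$ for all $h$ gives $\kappa=4/\lambda_0$. This follows from $\mathrm{TV}\le\|\mu_h-\mu_h^*\|$ and $D(P,P^*)\ge\frac14\sum P^*(P-P^*)^2$.

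Call a set $\mathcal F$ of edges *rare* if $P^*(\mathcal F|z)\le1/K$ for all $z$. The set of faults is always rare. A policy is *$(m,\Delta)$-tolerant* if, for some rare $\mathcal F$, each of its paths with at most $m$ edges in $\mathcal F$ has $c^*\le\bar c-\Delta$ throughout.

**Theorem 5 (Large state spaces).** Let Assumption 2 hold, let $m\ge1$ and $\Delta>0$, and take $n\ge384\kappa H\max\{H^2q^{-2/m},\Delta^{-2}\}$. With probability at least $1-p$, VID satisfies

$$R(V^\pi)\le9H\sqrt{BK}+13HBn$$

for every $(m,\Delta)$-tolerant policy $\pi$. For the least such $n$, this is

$$\tilde O\Big(dH^{3/2}\sqrt K+\kappa d^2H^5(d^2H/p)^{2/m}+\kappa d^2H^3/\Delta^2\Big).$$

The first term is the minimax rate for linear mixture MDPs without constraints [16].

### 4.2 Proof Sketch for Theorem 2

Within episode $k$, let $U(\pi)=\mathbb E_\pi\sum_hu(e_h)$, with the expectation taken in the true model.

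**Step I: The total uncertainty is bounded.**

**Lemma 1.** There are events $\mathcal E_1\supseteq\dots\supseteq\mathcal E_K$, with $\mathcal E_k$ determined before episode $k$ and $\Pr(\mathcal E_K)\ge1-p/4$, such that on $\mathcal E_k$ the confidence sets of episode $k$ contain the true parameters. Put $U_k=\mathbf 1_{\mathcal E_k}U(\pi^k)$. Then $\mathbb E\sum_kU_k\le B$, and $\sum_kU_k\le3B$ with probability at least $1-p/4$.

**Step II: Risk and regret are charged to uncertainty.** Let $\bar P(e)=\max_{\mu\in\Theta_h^k}P_\mu(e)$. Let $X(\pi)$ be the sum of $\prod\bar P(e)$ over the paths of $\pi$ that end in an uncertified edge.

Say that $\pi$ is *buffered* for a rare set $\mathcal F$ if two conditions hold. First, all edges on its $\mathcal F$-free paths are certified. Second, the first edge $e\in\mathcal F$ on any of its paths has $\rho(e)\le q$.

**Lemma 2.** On $\mathcal E_k$ the following hold.

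(a) The violation probability is at most $qU(\pi^{\rm dr})$ under $\pi^{\rm dr}$, and at most $6qU(\pi^{\rm ex})+2qH/K$ under $\pi^{\rm ex}$. Also $U(\pi^{\rm dr})\ge I(s_1)$.

(b) If $I(s_1)<1/n$, then every policy satisfies $U(\pi)\le32H\big(X(\pi)/q+1/n\big)$.

(c) If $\pi$ is buffered for $\mathcal F$, then $\bar V(s_1)\ge V^\pi-H^2\sup_zP^*(\mathcal F|z)$.

(d) $\bar V(s_1)-V^{\pi^{\rm ex}}\le5H\sqrt{U(\pi^{\rm ex})}+3HU(\pi^{\rm ex})$.

**Step III: Drilling pauses only above the fixed point.** On a logarithmic scale, (b) says that the current exposure satisfies $T_bx\le x$, where $p^{-b}\approx n$. Hence $x\ge x_b$, and every policy with $\alpha(\pi)<b$ is buffered. Parts (c) and (d) then control the exploitation episodes, and (a) limits the number of drills to $3Bn$.

## 5 Conclusion

Unknown supports can turn the cost of reliability from a logarithm of $1/p$ into a power. Formula (5) gives that power on every finite model with polyhedral prior knowledge, and VID attains it. The matching bounds hide instance-dependent constants. For infinite state spaces we have proved only an upper bound, under coverage and against tolerant policies. An exact formula in that setting remains open.

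## Appendix A: Proof of Lemma 1

Fix a step $h$ and suppress it from the notation. The feature scaling implies

$$\|\phi(e)\|\le1,\qquad \sum_{s'}|\langle y,\phi(z,s')\rangle|\le2\|y\|,\qquad \sum_{s'}\|\phi(z,s')\|\le2d.$$

**Safety parameters.** By [17, Theorem 2], with probability at least $1-p/(8H)$ and in all episodes,

$$\|\hat\gamma-\gamma^*\|_\Lambda\le1+\sigma\sqrt{2\log(8H/p)+d\log(1+KL^2)}\le\sqrt\beta .$$

The squared range of $c_\gamma(e)$ over $\Gamma^k$ is at most $4\beta\min\{1,\|\phi(e)\|^2_{\Lambda^{-1}}\}$. By the elliptical potential lemma [17, Lemma 11], its sum over the traversed edges is at most $8\beta d\log(1+KL^2)$.

**Transition parameters.** Let $\epsilon=1/(dK)$, and take an $\epsilon$-net $\mathcal N\subseteq\Theta$ of size at most $(1+2L/\epsilon)^d$. For $\nu\in\mathcal N$ put $Q_\nu(e)=P_\nu(e)+\epsilon\|\phi(e)\|$. At any pair, $Q_\nu$ has mass at most $1+2/K$. Therefore

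$$\mathbb E\sqrt{Q_\nu/P^*}\le1+1/K-\tfrac12D(Q_\nu,P^*).$$

It follows that the product of the factors $\sqrt{Q_\nu(e^j)/P^*(e^j)}\,\exp(\frac12D_j-\frac1K)$ is a supermartingale, where $D_j$ denotes $D(Q_\nu,P^*)$ at the pair $z^j$. By Ville's inequality, with probability at least $1-p/(8H)$, all $\nu$ and all $k\le K$ satisfy

$$\sum_{j<k}\log\frac{Q_\nu(e^j)}{P^*(e^j)}+\sum_{j<k}D_j\le2+2\log(8H|\mathcal N|/p)\le\beta. \tag{6}$$

Each $\mu$ has a net point with $P_\mu\le Q_\nu$, and then $D(P_\mu,Q_\nu)\le2/K$ at every pair. So (6) shows that no log-likelihood exceeds that of $\mu^*$ by more than $\beta$, which gives $\mu^*\in\Theta^k$. For $\mu\in\Theta^k$, the first sum in (6) is at least $-\beta$. Hence

$$\sum_{j<k}D_{z^j}(\mu,\mu^*)\le4\beta+4\le6\beta. \tag{7}$$

Let $\mathcal E_k$ be the event that the ridge bound and (6) hold for all steps and all episodes up to $k$.

**A volume argument.** Put $\psi_a(t)=t^2/(a+|t|)$, with $\psi_0(0)=0$, and define

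$$g_k(y)=\sum_{e\text{ leaving }z^k}\psi_{P^*(e)}\big(\langle y,\phi(e)\rangle\big)\le2\|y\|.$$

When $a+t\ge0$, we have $\frac12(a+|t|)\le(\sqrt{a+t}+\sqrt a)^2\le4(a+|t|)$. Thus

$$\tfrac14g_k(\mu-\mu^*)\le D_{z^k}(\mu,\mu^*)\le2g_k(\mu-\mu^*).$$

The function $t\mapsto\psi_a(\sqrt t)$ is concave and vanishes at zero. Concavity and subadditivity give

$$g_k(y+w)+g_k(y-w)\le2g_k(y)+2g_k(w). \tag{8}$$

The same inequality holds for

$$F_k(y)=\frac{\|y\|^2}{4L^2}+\frac1{24\beta}\sum_{j<k}g_j(y).$$

Let $\Phi_k=\int_{\mathbb R^d}\exp(-F_k)$, and let $\lambda_k$ be the probability measure with density $\exp(-F_k)/\Phi_k$.

On $\mathcal E_k$, choose $w\in\Theta^k-\mu^*$ maximizing $g_k$. By (7), $F_k(w)\le2$. Let $A=\{y:g_k(y)<g_k(w)/4\}$. Inequality (8) and evenness give $g_k(w)\le2g_k(y\pm w)+2g_k(y)$, so both translates $A\pm w$ lie in $A^c$.

By the AM–GM inequality and (8) for $F_k$,

$$\lambda_k(A^c)\ge\tfrac12\big[\lambda_k(A+w)+\lambda_k(A-w)\big]\ge\exp(-2)\,\lambda_k(A).$$

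So $\lambda_k(A^c)\ge1/9$. Also $g_k(w)\le2$, since $g_k(w)$ is at most the $\ell_1$ distance between two distributions. For an absolute constant $C$, it follows that

$$\frac{\Phi_{k+1}}{\Phi_k}\le1-\frac19\Big(1-\exp\Big(-\frac{g_k(w)}{96\beta}\Big)\Big)\le\exp\Big(-\frac{g_k(w)}{C\beta}\Big).$$

The sequence $\Phi_k$ never increases, and $\Phi_1=(2L\sqrt\pi)^d$. Moreover $F_{K+1}\le1$ on the ball of radius $1/K$. Hence $\log(\Phi_1/\Phi_{K+1})=O(d\iota)$. The triangle inequality gives $\omega(z^k)\le8g_k(w)$, so

$$\sum_k\mathbf 1_{\mathcal E_k}\omega(z^k)=O(\beta d\iota).$$

**Conclusion.** Let $\hat U_k=\mathbf 1_{\mathcal E_k}\sum_hu(e_h^k)\in[0,H]$. Summing the bounds above over $h$ gives $\sum_k\hat U_k\le B$ on every run. The conditional mean of $\hat U_k$ is $U_k$, which proves the bound in expectation.

Finally, $\exp\big(\sum_{j\le k}(U_j/2-\hat U_j)/H\big)$ is a supermartingale, because $\exp(-t)\le1-t/2$ on $[0,1]$. So with probability at least $1-p/4$ we have $\sum_kU_k\le2B+2H\log(4/p)\le3B$. ∎

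## Appendix B: Proof of Lemma 2

**(a)** The seed policy shows that $I(s_1)\ge0$ and $\rho(s_1)=0$. Using $\mu^*$ in (2), backward induction gives

$$U(\pi^{\rm dr})-q^{-1}\,\mathbb E_{\pi^{\rm dr}}\sum_h\xi(e_h)\ge I(s_1)\ge0.$$

Certified edges are safe, so both claims about $\pi^{\rm dr}$ follow.

Similarly, backward induction in (3) bounds the violation probability of $\pi^{\rm ex}$ from $s$ by $\rho(s)$ plus the expected remaining sum of $2q(\omega(z_h)+1/K)$. Apply this at $s_1$ and use $\omega(z_h)\le3u(e_h)$.

**A comparison inequality.** Call a kernel a *selection* if, at each pair, it agrees with some member of the confidence set.

Fix a policy and a function $f$ from edges to $[0,1]$. Let $J_h$ be the expected remaining sum of $f$ from step $h$ when, at every history, the member of the confidence set is chosen to maximize that sum. Let $P$ be any selection, and write $U^P=\mathbb E^P\sum_hu(e_h)$. We claim that

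$$J_1-\mathbb E^P\sum_hf(e_h)\le\sqrt{24HJ_1U^P}+3HU^P. \tag{9}$$

Let $Y_h=f(e_h)+J_{h+1}\in[0,H]$. Let $M_h$ and $\mathrm{Var}_h$ be its conditional mean and variance under $P$, so that $M_h\le J_h$. For the maximizing law $P'$, write

$$P'-P=2\sqrt P(\sqrt{P'}-\sqrt P)+(\sqrt{P'}-\sqrt P)^2.$$

Summing this against $Y_h-M_h$ and applying Cauchy–Schwarz gives

$$J_h-M_h\le2\sqrt{\mathrm{Var}_h\,\omega(z_h)}+H\omega(z_h).$$

The left side of (9) equals $\mathbb E^P\sum_h(J_h-M_h)$. Furthermore,

$$\mathbb E^P\sum_h\mathrm{Var}_h\le\mathbb E^P\sum_h\big[(Y_h^2-J_{h+1}^2)+(J_h^2-M_h^2)\big]\le2H\,\mathbb E^P\sum_h\big[f(e_h)+J_h-M_h\big]=2HJ_1.$$

A second application of Cauchy–Schwarz proves (9).

**(d)** Apply (9) to $\pi^{\rm ex}$ with $f=r$ and $P=P^*$. Here $J_1=\bar V(s_1)\le H$.

**(b)** Let $P$ be the selection formed by the minimizers in (2). Then $I$ is the optimal value function for the kernel $P$ and the reward $u-\xi/q$. Hence every policy satisfies $U^P\le X(\pi)/q+1/n$.

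Taking $f=u$ in (9) gives $J_1\le4HU^P+J_1/2+12HU^P$. Therefore $U(\pi)\le J_1\le32HU^P$.

**(c)** Every $\mu$ in the confidence set satisfies

$$P_\mu(\mathcal F|z)\le2P^*(\mathcal F|z)+2\omega(z)\le2\big(\omega(z)+1/K\big).$$

Backward induction in (3) therefore gives $\rho(z)=0$ at every pair that $\pi$ uses after an $\mathcal F$-free path. These actions are allowed.

Now follow $\pi$ until the first edge in $\mathcal F$, and take allowed actions afterwards. This loses at most $H^2\sup_zP^*(\mathcal F|z)$ in value, and the resulting value is at most $\bar V(s_1)$. ∎

## Appendix C: Proof of Theorem 1

By Lemmas 1 and 2(a), the probability of a violation is at most

$$\frac p4+\mathbb E\sum_k\Big(6qU_k+\frac{2qH}K\Big)\le\frac p4+8qB<p.$$

Neither lemma uses the rule in Step 5. ∎

## Appendix D: Proof of Theorem 2

Fix an episode in which $\mathcal E_k$ holds and $I(s_1)<1/n$. Let $N>1$ and $b>0$ be numbers to be chosen below. The constants $C_2,C_3,C_4$ do not depend on them.

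There are finitely many relations of the form "$Z$ clears $e$". Choose $\epsilon\in(0,1]$ so that $\eta=\sqrt\epsilon$ works in all of them. Let $\bar u(z)$ be the largest $u(e)$ over the real edges leaving $z$, and set

$$x(z)=\min\Big\{b,\ \Big(\log_N\frac{\epsilon}{3\bar u(z)}\Big)_+\Big\}.$$

If $x(z)>0$, then $3\bar u(z)\le\epsilon N^{-x(z)}$. This has two consequences.

First, every edge cleared by $\{x>0\}$ is certified.

Second, every $\mu\in\prod_h\Theta_h^k$ satisfies $|P_\mu(f)-P^*(f)|\le2N^{-x(f)}$ for every edge $f$. Indeed, the difference is at most $\omega(z)$ for a fault and at most $2\sqrt{\omega(z)}$ for a real edge. When $x(z)=0$ the bound is trivial.

Suppose $F$ rules out $e$. By Hoffman's error bound [18], the distance from $\mu\in\Theta$ to the polytope $\{\mu'\in\Theta:P_{\mu'}=P^*\text{ on }F\}$ is at most a constant times $\max_{f\in F}|P_\mu(f)-P^*(f)|$. The probability of $e$ is linear in the parameter and vanishes on that polytope. Therefore

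$$\bar P(e)\le C_2N^{-w_x(e)}\quad\text{for all }e,\qquad X(\pi)\le C_3N^{-W_x(\pi)}\quad\text{for all }\pi. \tag{10}$$

Here we take $C_2\ge1$, and $C_3$ is $C_2^H$ times the total number of paths.

Each real edge leaving $G^\pi$ is traversed by $\pi$ with probability bounded below by a constant. So Lemma 2(b) gives a constant $C_4\ge C_3$ such that

$$3\bar u(z)/\epsilon\le C_4\big(N^{-W_x(\pi)}/q+1/n\big)\qquad\text{for all }\pi\text{ and all }z\in G^\pi.$$

Now take $N=2C_4/q$, and define $b$ by $n=2C_4N^b$. For $C$ large enough, the hypothesis on $n$ gives $b>\alpha_v$. The right side above is then at most $N^{-\min\{b,\,W_x(\pi)-1\}}$. Hence $T_bx\le x$, and so $x\ge x_b$.

Choose $\pi$ with $V^\pi\ge v$ and $\alpha(\pi)=\alpha_v$. By monotonicity, $W_x^-(\pi)>1$. In particular no fault-free path of $\pi$ is dangerous, so all edges on such paths are certified.

Let $e$ be the first fault on a path of $\pi$, and cut the path after $e$. Drop the subtracted term from (3). This bounds $\rho(e)$ by a sum over the extensions of the path that end in an uncertified edge, including the empty extension. Each term is the product of $\bar P$ over the added edges. By (10),

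$$\rho(e)\le C_3N^{-W_x^-(\pi)}\le C_3/N\le q.$$

Thus $\pi$ is buffered for the set of faults. By Lemma 2(c), we have shown that on $\mathcal E_k$,

$$I(s_1)<1/n\quad\Longrightarrow\quad\bar V(s_1)\ge v. \tag{11}$$

Work on the event that $\mathcal E_K$ holds and $\sum_kU_k\le3B$. Lemma 2(a) allows at most $3Bn$ drills. There are finitely many policies, so any value below $v$ is below it by at least a constant. By (11) and Lemma 2(d), an exploitation episode with such a value has $U_k$ bounded below by a constant. There are therefore $O(B)$ such episodes. This proves the theorem.

**The two variants.** Let $n^*$ be the least admissible budget. If $v$ is known and we drill exactly when $\bar V(s_1)<v$, then (11) shows that every drill has $U_k\ge1/n^*$. The same count applies.

With the growing budget, consider the first $k\ge300B$ episodes. At most $k/100$ are drills, at most $300Bn^*$ have a budget below $n^*$, and $O(B)$ of the rest have value below $v$. The total is at most $k/50$ once $k$ exceeds a constant times $Bn^*$. ∎

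## Appendix E: Proof of Theorem 3

Let $M$ be the number of policies and $m_0$ the number of edges. Fix $N\ge2$ and $b\in(0,\alpha_v)$ such that $K_0:=2M\lceil N^b\rceil\le K$. We choose them at the end, and no constant depends on them. Put

$$x=x_b,\qquad y_\pi=\min\{b,(W_x(\pi)-1)_+\}.$$

By (4), $x(z)\ge y_\pi$ for all $z\in G^\pi$.

Call $\pi$ *restricted* if $W_x(\pi)\le b+1$. In that case $W_x(\pi)\le y_\pi+1$. Every policy with $V^\pi\ge v$ is restricted, because it has $W_x^-(\pi)\le1$ and no edge has weight above $b$.

Give each restricted policy the quota $\lceil N^{y_\pi}\rceil$. Stop the learner as soon as it selects a restricted policy for the quota-th time, before that episode is run. Otherwise stop it after $K_0$ episodes. Let $A_\pi$ be the event that $\pi$ causes the stop.

**Alternative transitions.** For each edge $e$, the set $\{f:x(f)>w_x(e)\}$ does not rule out $e$. So some $\mu^e\in\Theta$ agrees with $P^*$ on this set and has $P_{\mu^e}(e)>0$. Only finitely many combinations of a set and an edge can occur, so we may require $P_{\mu^e}(e)\ge\theta$ for a constant $\theta>0$.

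For $0<\eta\le1/(2m_0)$, convexity gives

$$\mu=\mu^*+\eta\sum_eN^{-w_x(e)}(\mu^e-\mu^*)\in\Theta.$$

This parameter satisfies

$$P_\mu\ge P^*/2,\qquad P_\mu(e)\ge\eta\theta N^{-w_x(e)},\qquad |P_\mu(f)-P^*(f)|\le m_0\eta N^{-x(f)}.$$

The last bound holds because $\mu^e$ changes the probability of $f$ only if $w_x(e)\ge x(f)$. Consequently, at each pair $z$,

$$\mathrm{KL}\big(P^*(\cdot|z)\,\|\,P_\mu(\cdot|z)\big)\le\sum_{f\text{ real}}\frac{2(P_\mu(f)-P^*(f))^2}{P^*(f)}+\sum_{f\text{ fault}}P_\mu(f)=O\big(\eta N^{-x(z)}\big).$$

Before the stop, each policy $\pi'$ is run at most $4MN^{y_{\pi'}}$ times. By the chain rule, the transitions contribute $O(\eta)$ to the divergence between the stopped experiments. Fix the constant $\eta$ so that this contribution is at most $1/(16M^2)$.

**Alternative safety values.** Fix a restricted policy $\pi$ and a dangerous path of weight $W_x(\pi)$. Its last edge is not cleared. Hence some $\gamma\in\Gamma$ makes that edge unsafe while staying arbitrarily close to $c^*$ on the real edges leaving $\{x>0\}$.

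A policy with $y_{\pi'}=0$ has quota one, so it is never run before the stop. In the true model, the stopped experiment therefore traverses only real edges leaving $\{x>0\}$. We can thus choose $\gamma$ so that the Gaussian observations contribute at most $1/(16M^2)$ to the divergence.

Write $\Pr'$ for probability in the model $(\mu,\gamma)$. Pinsker's inequality gives

$$\Pr{}'(A_\pi)\ge\Pr(A_\pi)-\frac1{4M}.$$

**Quotas are unlikely to be reached.** Under $\Pr'$, each run of $\pi$ causes a violation with probability at least $\varrho=(\eta\theta)^HN^{-W_x(\pi)}$. Consider the original, unstopped learner, and decompose according to the episode of its first violation. Since it is $p$-safe,

$$p\ge\varrho\,\mathbb E'\,\#\{k:\pi^k=\pi,\text{ no violation before episode }k\}\ge\varrho\lceil N^{y_\pi}\rceil\big(\Pr{}'(A_\pi)-p\big).$$

Suppose $\Pr(A_\pi)>1/(2M)$ and $p\le1/(8M)$. Since $W_x(\pi)\le y_\pi+1$, we obtain $p\ge(\eta\theta)^H/(8MN)$. Choose

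$$N=\frac{(\eta\theta)^H}{16Mp}.$$

The inequality becomes $p\ge2p$, a contradiction.

Hence, with probability at least $1/2$, no quota is reached in the first $K_0$ episodes. On that event, at least $K_0/2\ge N^b$ episodes use unrestricted policies. Each of these has value below $v$ by a constant.

It remains to define $b$ by

$$N^b=\min\{K/(4M),\ N^{\alpha_v}/2\}.$$

For small $p$ and large $K$, this gives $N\ge2$, $0<b<\alpha_v$ and $K_0\le K$, as required. ∎

## Appendix F: Proof of Theorem 4

**Part 1.** The condition $W^-_{x_b}(\pi)>1$ says that every $x\ge0$ with $T_bx\le x$ has $W_x^-(\pi)>1$. This is a first-order formula in linear inequalities with rational coefficients. By Fourier–Motzkin elimination, it defines a finite union of intervals of $b$ with rational endpoints.

Without faults, $W_x=W_x^-$ takes only the values $0$ and $\infty$, and depends only on $\{x>0\}$. So $x_b=bx_1$, and the condition does not depend on $b$.

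**Part 2.** The seed has no dangerous path, so $x_b=b$ on $G^{\pi^0}$. The cleared edges are then exactly the safe ones, and every fault has weight in $[b/2,b]$. Thus $mb/2\le W^-_{x_b}(\pi)\le mb$.

**Ladder MDPs.** The remaining parts use one construction, in which the only decision is the action at $s_1$.

A *ladder* is a sequence of states called rungs. Each rung has its own parameter $\vartheta\in[0,1/4]$, whose true value is zero. With probability $\vartheta$ the system slips to the next rung, and otherwise it moves to a harmless absorbing state. Slipping off the last rung of a ladder is the only kind of unsafe edge.

A *monitor* of a rung is a state with two harmless outcomes. One outcome has probability $\vartheta$ for a *direct* monitor, or $1/2+\vartheta$ for a *coin* monitor.

Each action owns some ladders and monitors, and leads uniformly at random to one of its top rungs or monitors. Deterministic padding places each monitor in the same layer as its rung. The seed owns no ladder. One target action earns reward one, and all other rewards are zero. Thus $\alpha^*$ is the exponent of the target.

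After rescaling, this is a linear mixture MDP. Each layer uses one coordinate per rung, one for constant probabilities, and one for the known safety values.

Write $x_a$ for the exposure on the pairs visited by action $a$. The weight of a slip is the maximum of the following quantities:

- $x_a$, over actions $a$ that monitor its rung directly;
- $x_a/2$, over actions $a$ that monitor its rung by a coin;
- the exposure of the ladder's owner, if the rung is a top rung.

The seed has exposure $b$.

**Part 3.** Let $\alpha=P/Q$ in lowest terms. Use actions $0,\dots,P$, with seed $0$ and target $P$. Put

$$j_i=\lfloor i/\alpha\rfloor-\lfloor(i-1)/\alpha\rfloor.$$

Action $i\ge1$ owns one ladder. It has $j_i$ rungs monitored directly by the seed, followed by one rung monitored directly by action $i-1$. The least fixed point satisfies

$$x_i=\min\{b,(j_ib+x_{i-1}-1)_+\}.$$

For $b$ near $\alpha$ and $i<P$, this gives $x_i=(\lfloor i/\alpha\rfloor+1)b-i$. Indeed, at $b=\alpha$ that expression lies strictly between $0$ and $b$ for $0<i<P$.

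Since $j_P\ge1$, the target has

$$W^-=(j_P-1)b+x_{P-1}=Qb-P+1$$

for $b$ near $\alpha$. This exceeds one exactly when $b>\alpha$. Monotonicity in $b$ gives $\alpha^*=\alpha$.

**Part 4.** Let $J=d-2$. Use actions $1,\dots,J$, with seed $1$, and one further target action. Each action $i\in\{2,\dots,J\}$ owns a one-rung ladder that action $i-1$ monitors by a coin. The target owns a two-rung ladder whose second rung action $J$ monitors by a coin.

The least fixed point satisfies $x_i=(x_{i-1}/2-1)_+$, so

$$x_J=\big((b+2)/2^{J-1}-2\big)_+.$$

The target has $W^-=x_J/2$. This exceeds one exactly when $b>2^{J+1}-2$.

**Part 5.** A simple stochastic game has sinks $0$ and $1$, and max, min and average vertices with two successors each. Its values form the least nonnegative solution of the corresponding equations. The value problem asks whether a given nonsink start vertex has value above $1/2$.

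Create one action for each nonsink vertex. The seed plays the role of sink $1$, and sink $0$ monitors nothing. Every ladder starts with a rung monitored directly by the seed. For a vertex $a$ with successors $a'$ and $a''$, continue as follows.

- A max vertex has one ladder, with one further rung monitored directly by both successors.
- A min vertex has two ladders, each with one further rung. These are monitored directly by $a'$ and by $a''$, respectively.
- An average vertex has one ladder with two further rungs. These have coin monitors owned by $a'$ and by $a''$, respectively.

Equation (4) becomes

$$x_a=\min\big\{b,\ \big(b-1+\mathrm{op}_a(x_{a'},x_{a''})\big)_+\big\},$$

where $\mathrm{op}_a$ is the operation at $a$. At $b=1$ these are the equations of the game.

The target's ladder has two rungs after its first. The seed monitors one by a coin, and the start vertex monitors the other directly. Thus the target has $W^-=b/2+x_b(\text{start})$.

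As $b\uparrow1$, the vectors $x_b$ increase. By continuity their limit is a fixed point of $T_1$. It is no larger than the least fixed point, so it equals the game's value vector. Hence $\alpha^*<1$ exactly when the start vertex has value above $1/2$. ∎

## Appendix G: Proof of Theorem 5

We may assume $n\le K$, since otherwise the bound exceeds $HK$.

Consider an exploitation episode on $\mathcal E_k$. Since $X(\pi^0)=0$, Lemma 2(b) gives $U(\pi^0)\le32H/n$. By Assumption 2, every model in the confidence sets has total-variation error and safety error at most

$$\eta=\sqrt{96\kappa H/n}$$

at every pair and edge. We have $1/K\le\eta\le\Delta$ and $(2H\eta)^m\le q$.

Let $\pi$ be $(m,\Delta)$-tolerant with rare set $\mathcal F$. All edges on its paths with at most $m$ edges in $\mathcal F$ are certified. Moreover, $P_\mu(\mathcal F|z)\le2\eta$ throughout the confidence set.

Consider a path of $\pi$ with $j\le m$ edges in $\mathcal F$ that ends at $s$ with $\ell$ steps remaining. Put $i=m+1-j$. We claim that

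$$\rho(s)\le(2\ell\eta)^i.$$

This is clear for $\ell=0$. For $\ell\ge1$, split the sum in (3) according to membership in $\mathcal F$. By induction and $\rho\le1$,

$$\rho(s)\le\big(2(\ell-1)\eta\big)^i+2\eta\big(2(\ell-1)\eta\big)^{i-1}\le(2\ell\eta)^i,$$

with the convention $0^0=1$.

Taking $j=1$ shows that the first edge in $\mathcal F$ on any path has $\rho(e)\le(2H\eta)^m\le q$. So $\pi$ is buffered.

With probability at least $1-p$, the event $\mathcal E_K$ holds and $\sum_kU_k\le3B$. There are then at most $3Bn$ drills. Lemma 2(c), Lemma 2(d) and Cauchy–Schwarz give

$$R(V^\pi)\le3HBn+5H\sqrt{3BK}+9HB+H^2\le9H\sqrt{BK}+13HBn.\qquad∎$$
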